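# A short proof of the convergence rates for block-dependent wavelet thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chicken's block-dependent wavelet estimator interpolates fixed-design data with correlated normal errors to a dyadic grid, and thresholds each block of coefficients at $\lambda$ times its total variance. A short, self-contained proof is given of its global rate, local rate and linear computation time. Both rates come from one elementary risk bound, which holds for any subset of a block and covers the hard and James–Stein rules at once. The assumptions are a known covariance, bounded bandwidths and coefficient variances, and an inequality between $\lambda$ and the block covariances. Under Chicken's hypotheses, this inequality holds for exactly those $\lambda$ for which his theorem is true. With $r$ vanishing moments, the global rate is $n^{-2\alpha/(2\alpha+1)}$ over Besov balls with $p\ge2$ and $1/2<\alpha<r$. The local rate is $(\log n/n)^{2\alpha/(2\alpha+1)}$ over local Hölder classes, taken modulo 1, with $0<\alpha<r$.

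## 1 Introduction

Wavelet thresholding estimates a function $f$ on $[0,1]$ from observations
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $x_1<\dots<x_n$ are fixed and $\varepsilon$ is normal with mean zero and known covariance $\Sigma$. In the classical setting of Donoho and Johnstone [8], the points are equispaced, $n$ is a power of two, and the errors are i.i.d. Thresholding one coefficient at a time then comes within a logarithmic factor of the minimax rate.

Each of these conditions has been relaxed. Hall and Turlach [10] and Cai and Brown [4] treated irregular designs, and Johnstone and Silverman [11] treated correlated errors. Kovac and Silverman [13] dropped all three conditions by interpolating to a dyadic grid and computing the variance of every coefficient.

The logarithmic factor is removed by thresholding in blocks, as in Hall, Kerkyacharian and Picard [9]. In the classical setting, Cai [2, 3] showed that blocks of length $\log n$ give both the minimax global rate and the pointwise rate $(\log n/n)^{2\alpha/(2\alpha+1)}$. The latter is the best available to an adaptive estimator (Brown and Low [1]).

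Chicken [6] combined such blocks with the method of Kovac and Silverman. His Theorem 1 gives the global rate $n^{-2\alpha/(2\alpha+1)}$, the local rate $(\log n)n^{-2\alpha/(2\alpha+1)}$ and linear computation time, under hypotheses recalled in Section 3. His proof reduces each block to a noncentral $\chi^2$ variable and adapts Cai's oracle inequalities to each of two rules, referring to Cai for part of the argument. It then argues that the interpolated signal again lies in a Besov ball, in order to use the wavelet characterization of that ball. The local rate is proved there for globally Hölder functions.

The proof given here needs none of these steps. It rests on two observations.

- The error of either rule is the noise that is kept minus the signal that is lost. The triangle inequality and one central $\chi^2$ integral bound these on *any subset* of a block. The whole block gives the global rate, and a single coordinate gives the local rate.
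- The rows of the discrete wavelet transform, read as step functions, are orthonormal and have vanishing moments. Bessel's inequality therefore bounds the coefficients of the interpolated signal directly. That signal only has to be close to $f$, and its smoothness plays no part.

Comparing noise and threshold by the triangle inequality is an established device; see Delyon and Juditsky [7] for single coefficients. The closest block arguments are those of Chesneau, Fadili and Starck [5], for the James–Stein rule in a sequence model with correlated noise, and Klopp and Noskov [12, Lemma C.1], for soft thresholding in density estimation. Both concern global risk and compare the noise with half the threshold. This calls for a larger threshold constant, and [5] treats Cai's constant separately, for i.i.d. noise. Here the threshold is split unevenly, so nothing is lost in that constant, and the use of subsets supplies the local rate. The argument for computation time is that of [13].

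Section 2 describes the wavelets, the function spaces and the estimator. The theorems are stated in Section 3 and proved in Section 4. Two classical facts are verified in the Appendix.

## 2 Wavelets, function spaces, and the estimator

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm of $L^2[0,1]$, and logarithms are natural. Constants $C$ may change from line to line. They depend only on the wavelets and on the fixed parameters and bounds in Theorem 1.

### 2.1 Wavelets

Let $\phi$ and $\psi$ be bounded, compactly supported, orthonormal father and mother wavelets, where $\psi$ has $r$ vanishing moments. Choose $N=2^J$ with $N/2<n\le N$. Let $W$ be the $N\times N$ orthogonal matrix of the periodized discrete wavelet transform (DWT), with fixed coarsest level $j_0$.

A vector $v\in\mathbb R^N$ is identified with the step function equal to $v_i$ on $((i-1)/N,i/N]$, so that $\|v\|^2=N^{-1}\sum_i v_i^2$. The rows of $\sqrt N\,W$ then form an orthonormal basis of these step functions. It consists of $2^{j_0}$ coarse functions, bounded by $C$, and detail functions $w_{jk}$ for $j_0\le j<J$ and $1\le k\le2^j$.

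The $w_{jk}$ inherit the usual properties of wavelets (see the Appendix). For a constant $A$,
$$|w_{jk}|\le C2^{j/2},\qquad w_{jk}=0\ \text{ outside the arc }\ I_{jk}=[(k-A)2^{-j},(k+A)2^{-j}]\pmod 1.\tag{2}$$
Each point lies in at most $C$ arcs of a given level. If $I_{jk}$ has length less than 1, then $w_{jk}$ is orthogonal to the polynomials of degree less than $r$ on that arc. So if the arcs $I_{jk}$, $k\in S$, lie in one arc $I$ of length less than 1, Bessel's inequality gives
$$\sum_{k\in S}\langle g,w_{jk}\rangle^2\le\int_I(g-P)^2\tag{3}$$
for every $g\in L^2$ and every polynomial $P$ of degree less than $r$.

### 2.2 Function spaces

Write $\alpha=d+\beta$, with $d$ an integer and $0<\beta\le1$. Put $\Delta_vg(x)=g(x+v)-g(x)$ when both points are in $[0,1]$, and zero otherwise. As in [6], the Besov ball $B^\alpha_{pq}(M)$ consists of the continuous $f$ with
$$\sum_{m=0}^d\left\{\|f^{(m)}\|_{L^p}+\left(\int_0^\infty\big(v^{-\beta}\|\Delta_vf^{(m)}\|_{L^p}\big)^q\,\frac{dv}v\right)^{1/q}\right\}\le M,$$
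and with $|f'|\le M$ if $\alpha>1$. A supremum replaces the integral when $q=\infty$. Periodicity is not required.

Let $P_x$ be the Taylor polynomial of $f$ of degree $d$ at $x$, and set
$$T_h(x)=\sup\{|f(x')-P_x(x')|:\ x'\in[0,1],\ |x'-x|\le h\}.$$
The Besov norm will be used only through the following classical estimate, also proved in the Appendix:
$$\|T_h\|\le Ch^\alpha\qquad\text{for } f\in B^\alpha_{pq}(M),\ p\ge2,\ \alpha>1/2.\tag{4}$$

The local Hölder class $\Lambda^\alpha(M,x_0,\delta)$ consists of the $f$ for which some polynomial $P$ of degree at most $d$ satisfies
$$|f(x)-P(x)|\le M|x-x_0|^\alpha,\qquad |P'(x)|\le M,\qquad\text{for }|x-x_0|<\delta.\tag{5}$$
Since the wavelets are periodized, a neighborhood that passes an endpoint is read modulo 1. This convention is implicit in the norm equivalence used in [6]. By Taylor's theorem, a bound on the Hölder norm near $x_0$ implies (5). The class thus contains that of [6], up to a constant factor in $M$.

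### 2.3 The estimator

Let $\tilde x_i=(i-1/2)/N$, and let $R$ be the $N\times n$ matrix that interpolates the data linearly to these points. A grid point outside $[x_1,x_n]$ receives the nearest observation. The empirical coefficients are
$$\tilde\theta=N^{-1/2}WRy,$$
and their covariance is $V/N$, where $V=WR\Sigma R'W'$.

Let $L$ be $\log N$ rounded up or down. Each detail level is cut into consecutive blocks of length $L$, with any leftover indices joining the last block. A level with fewer than $L$ coefficients is a single block.

For a block $b$, let $V_b$ be the corresponding principal submatrix of $V$. The threshold is $t_b=\lambda\operatorname{tr}(V_b)/N$, where $\lambda>0$ is a constant. The hard rule $\eta_B$ and the James–Stein rule $\eta_{JS}$ are, respectively,
$$\hat\theta_b=\mathbf 1\{|\tilde\theta_b|^2>t_b\}\,\tilde\theta_b,\qquad \hat\theta_b=\big(1-t_b/|\tilde\theta_b|^2\big)_+\,\tilde\theta_b.\tag{6}$$
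The coarse coefficients are left unchanged. The estimate of $f^*=(f(\tilde x_i))_{i\le N}$ is $\hat f=\sqrt N\,W'\hat\theta$.

A square matrix has bandwidth at most $B$ if an entry vanishes whenever its two indices are more than $B$ apart cyclically.

## 3 Theorems on convergence rates

Let $\rho(x)=(x-1-\log x)/2$, which increases on $[1,\infty)$. Define $\lambda_r>1$ by
$$\rho(\lambda_r)=\frac{2r}{2r+1}.$$
Every $\lambda_r$ is smaller than Cai's constant $4.50524\ldots$, which solves $\rho(x)=1$.

**Theorem 1** *In model (1), let $\hat f$ be constructed with either rule in (6), where $\psi$ has $r$ vanishing moments. Suppose that the diagonal of $V$ and the bandwidth of $RR'$ are bounded uniformly in $n$, and that every block satisfies*
$$\lambda\,\frac{\operatorname{tr}(V_b)}{\#b}\ \ge\ \lambda_r\,\|V_b\|_{\rm op}.\tag{7}$$
*Fix $M,\delta>0$. The following hold for all sufficiently large $n$.*

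*(a) If $1/2<\alpha<r$, $2\le p\le\infty$ and $1\le q\le\infty$, then*
$$\sup_{f\in B^\alpha_{pq}(M)}E\left\{\frac1n\sum_{i=1}^N\big(\hat f(\tilde x_i)-f(\tilde x_i)\big)^2\right\}\le Cn^{-2\alpha/(2\alpha+1)}.$$

*(b) If $0<\alpha<r$, then for every $i$,*
$$\sup_{f\in\Lambda^\alpha(M,\tilde x_i,\delta)}E\big(\hat f(\tilde x_i)-f(\tilde x_i)\big)^2\le C\left(\frac{\log n}n\right)^{2\alpha/(2\alpha+1)}.$$

*(c) If $\Sigma$ also has bounded bandwidth, then $\hat f$ can be computed in $O(n)$ operations.*

Over uniformly bounded classes, such as those of [6], the risk is bounded for each fixed $n$. The smaller values of $n$ then affect only $C$.

This contains Theorem 1 of [6]. That theorem takes $0.81<\alpha<r$ and makes the same boundedness and bandwidth assumptions. Its further hypotheses include that $V$ has full rank and that $VM^bVM^bV=VM^bV$, where $M^b$ is the coordinate projection onto $b$. Cancelling $V$ on the left and right gives $V_b=I$, so (7) becomes $\lambda\ge\lambda_r$. Part (b) also has a smaller power of the logarithm than the local bound of [6].

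The statement in [6] does not specify $\lambda$. The next result shows that requiring $\lambda\ge\lambda_r$ gives up nothing. It is not used in the proof of Theorem 1.

**Theorem 2** *Suppose that $V_b=I$ for all blocks and that $\lambda<\lambda_r$. Then, for either rule, the bound in (a) fails at $f=0$ for every $\alpha<r$ sufficiently close to $r$.*

In particular, the condition $\lambda>4$ in the auxiliary Theorem 3 of [6] is not enough when $r\ge3$, because $\rho(4)<6/7$. Cai's constant, which is the fixed value used in the simulations of [6], works for every $r$ when $V_b=I$.

## 4 Proofs

### 4.1 Theorem 1

Put $\gamma=2\alpha/(2\alpha+1)$ and $a=\alpha\wedge1$. Let $F=E(Ry)$ be the interpolated signal, viewed as a step function. Write $\tilde\theta=\theta+z$ with $\theta=E\tilde\theta$, so that $\theta_{jk}=\langle F,w_{jk}\rangle$.

**Lemma 1** *Every block satisfies $E|\hat\theta_b-\theta_b|^2\le CL/N$. If $\#b\ge L$, then for every $S\subset b$,*
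$$E|\hat\theta_S-\theta_S|^2\le C\left\{\Big(|\theta_S|^2\wedge\frac LN\Big)+\frac{\#S}L\Big(|\theta_b|^2\wedge\frac LN\Big)+N^{-1-\gamma}\right\}.\tag{8}$$

*Proof.* Let $\ell=\#b$ and $t=t_b$. By (7), the covariance of $z_b$ has eigenvalues at most $t/(\lambda_r\ell)$. Writing $z_b$ as a linear image of a standard normal vector gives
$$E|z_S|^2\le\frac{\#S}\ell\,t,\qquad |z_b|^2\le\frac{tX}{\lambda_r\ell},\qquad X\sim\chi^2_\ell.$$
Both rules have the form $\hat\theta_b=s\tilde\theta_b$, where
$$0\le s\le1,\qquad (1-s)|\tilde\theta_b|\le\sqrt t,\qquad s=0\ \text{ if }\ |\tilde\theta_b|\le\sqrt t.$$
The error is the noise kept minus the signal lost:
$$\hat\theta_S-\theta_S=sz_S-(1-s)\theta_S.$$

The signal lost has norm at most $|\theta_S|$. Since $\theta_S=\tilde\theta_S-z_S$, its norm is also at most $\sqrt t+|z_S|$. Its mean square is therefore at most $|\theta_S|^2\wedge4t$.

For the noise kept, use $\alpha<r$ to fix $\kappa\in(1,\lambda_r)$ with $\rho(\kappa)>\gamma$, and put $c=\sqrt{\kappa/\lambda_r}<1$. If $s\ne0$, then $|\theta_b|>(1-c)\sqrt t$ or $|z_b|>c\sqrt t$. The second alternative forces $X>\kappa\ell$. Hence
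$$E|sz_S|^2\le\frac{\#S}\ell\,t\,\mathbf 1\{|\theta_b|>(1-c)\sqrt t\}+\frac t\ell\,E\big(X\mathbf 1\{X>\kappa\ell\}\big).$$
With $u=(1-1/\kappa)/2$,
$$E\big(X\mathbf 1\{X>\kappa\ell\}\big)\le E\big(Xe^{u(X-\kappa\ell)}\big)=\kappa\ell\,e^{-\rho(\kappa)\ell}\le Ce^{-\gamma\ell}.$$
Altogether,
$$E|\hat\theta_S-\theta_S|^2\le C\left\{(|\theta_S|^2\wedge t)+\frac{\#S}\ell(|\theta_b|^2\wedge t)+\frac t\ell e^{-\gamma\ell}\right\}.$$
Both claims follow, since $t\le C\ell/N$, $\ell<2L$ and $L\ge\log N-1$. ∎

Two further facts serve both rates. The first concerns the design. Grid points in the same component of $[0,1]\setminus\{x_1,\dots,x_n\}$ have rows of $R$ with positive inner product. Since $RR'$ has bounded bandwidth, each component contains a bounded number of grid points, and so has length at most $C/N$. Consequently,
$$F(x)\text{ is a convex combination of values }f(x')\text{ with }|x'-x|\le C/N.\tag{9}$$
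The same is plainly true of $f^*(x)$.

The second is a geometric sum. For $\epsilon>0$, let $\omega_\epsilon(h)=h^\alpha\wedge\epsilon h^{-1/2}$. Its two branches meet at height $\epsilon^\gamma$, so for every $h_0>0$,
$$\sum_{j\in\mathbb Z}\omega_\epsilon(h_02^{-j})\le C\epsilon^\gamma.\tag{10}$$

**The global rate.** By (9), both $|F-f|$ and $|f^*-f|$ are at most $T_{C/N}$ when $\alpha\le1$, and at most $C/N$ when $\alpha>1$. With (4) and $\alpha>1/2$, this gives
$$\|F-f\|^2+\|f^*-f\|^2\le C/N.\tag{11}$$

Call $k$ *interior* at level $j$ if $I_{jk}$ does not meet the endpoints. Let $h=2A2^{-j}$ be the length of that arc. For interior $k$, apply (3) with $P=P_x$ and average over $x\in I_{jk}$ to get
$$\langle f,w_{jk}\rangle^2\le\int_{I_{jk}}T_h^2.$$
The arcs have bounded overlap, so Bessel's inequality, (4) and (11) give
$$\sum_{k\text{ interior}}\theta_{jk}^2\le C\|T_h\|^2+2\|F-f\|^2\le C\big(2^{-2j\alpha}+N^{-1}\big).$$

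At level $j$, at most $C$ blocks are shorter than $L$ or contain a non-interior index. Each has risk at most $CL/N$. Apply (8) with $S=b$ to the others, which number at most $2^j/L$. The risk of the level is then at most
$$C\left\{\Big(2^{-2j\alpha}\wedge\frac{2^j}N\Big)+\frac LN+2^jN^{-1-\gamma}\right\}.$$
The first term is $\omega_\epsilon(2^{-j})^2$ with $\epsilon=N^{-1/2}$. The coarse coefficients contribute at most $C/N$. Parseval's identity and (10) yield
$$E\|\hat f-F\|^2\le C\big(N^{-\gamma}+L^2/N\big)\le CN^{-\gamma}.$$
Together with (11) and $n\le N<2n$, this proves (a).

**The local rate.** Let $x_0=\tilde x_i$, and now take $\epsilon=\sqrt{L/N}$. By (5) and (9),
$$|F(x)-P(x)|\le C\big(|x-x_0|^\alpha+N^{-a}\big)\qquad\text{for }|x-x_0|\le\delta/2.\tag{12}$$
In particular, $|F(x_0)-f(x_0)|\le CN^{-a}$.

Expand $\hat f(x_0)-F(x_0)$ in the basis of Section 2.1. By (2), each level contributes at most $C$ nonzero terms $(\hat\theta_{jk}-\theta_{jk})w_{jk}(x_0)$. By Minkowski's inequality, it suffices to add their root mean squares. The coarse terms and the levels with $2^j\le L^2$ contribute at most $CL\epsilon$, using the first claim of Lemma 1.

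Suppose that $2^j>L^2$ and $w_{jk}(x_0)\ne0$, and let $b$ be the block containing $k$. For each of the pairs
$$(S,h)=(\{k\},2^{-j})\qquad\text{and}\qquad(S,h)=(b,L2^{-j}),$$
the arcs indexed by $S$ lie within $Ch\le C/L$ of $x_0$. For large $n$, (3) and (12) therefore give $|\theta_S|\le Ch^{1/2}(h^\alpha+N^{-a})$, and so
$$h^{-1/2}(|\theta_S|\wedge\epsilon)\le C\{\omega_\epsilon(h)+N^{-a}\}.$$
Inserting these two bounds into (8) for the single coordinate $k$ gives
$$2^{j/2}\big\{E(\hat\theta_{jk}-\theta_{jk})^2\big\}^{1/2}\le C\left\{\omega_\epsilon(2^{-j})+\omega_\epsilon(L2^{-j})+N^{-a}+2^{j/2}N^{-(1+\gamma)/2}\right\}.$$
Sum over $j<J$ and use (10):
$$\big\{E(\hat f(x_0)-f(x_0))^2\big\}^{1/2}\le C\big\{\epsilon^\gamma+LN^{-a}+N^{-\gamma/2}+L\epsilon\big\}.$$
Since $\gamma/2<a$ and $\gamma<1$, the right side is at most $C\epsilon^\gamma$. This proves (b).

**Computation time.** Interpolation of the ordered data, the DWT, thresholding and the inverse DWT each take $O(N)$ operations. It remains to find the diagonal of $V$, which is done as in [13].

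Each row of $R$ uses at most two adjacent sample points, and all gaps in the design are at most $C/N$. Since $\Sigma$ has bounded bandwidth, so does $R\Sigma R'$, and each of its entries is a sum of at most four terms. A step of the pyramid algorithm, with filters of length $m$, takes a covariance matrix of bandwidth $B$ to coarse and detail covariance matrices of half the size and bandwidth at most $(B+m)/2$. The bandwidths thus stay bounded, and level $j$ costs $O(2^j)$ operations. The total is $O(n)$, which proves (c). ∎

### 4.2 Theorem 2

Fix $\kappa$ with $\max(\lambda,1)<\kappa<\lambda_r$, and let $f=0$. For large $N$, the finest level has at least $N/(3L)$ blocks of length exactly $L$. In each of them $X=N|\tilde\theta_b|^2$ is $\chi^2_L$. When $X>\kappa L$, either rule multiplies the block by at least $1-\lambda/\kappa$. Therefore
$$E\|\hat f\|^2\ge\frac\kappa3\Big(1-\frac\lambda\kappa\Big)^2\Pr(\chi^2_L>\kappa L).$$
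By Cramér's theorem, $L^{-1}\log\Pr(\chi^2_L>\kappa L)\to-\rho(\kappa)$ for $\kappa>1$. The risk is thus at least $N^{-\rho(\kappa)+o(1)}$. Since $\rho(\kappa)<2r/(2r+1)$, this contradicts (a) for all $\alpha$ close enough to $r$. ∎

## 5 Appendix

**The functions $w_{jk}$.** Let $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$, and define $\psi_{jk}$ likewise. Row $(j,k)$ of $W$ is the periodization of the finite sequence $c_i=\langle\psi_{jk},\phi_{Ji}\rangle$, which satisfies $\psi_{jk}=\sum_ic_i\phi_{Ji}$. Compact support and the bound
$$|c_i|\le\|\psi_{jk}\|_{L^\infty}\|\phi_{Ji}\|_{L^1}\le C2^{j/2}N^{-1/2}$$
give (2). The coarse rows are bounded in the same way.

For a polynomial $Q$ of degree less than $r$,
$$\sum_ic_i\int Q\phi_{Ji}=\int Q\psi_{jk}=0.$$
Because $\int\phi\ne0$, the integral $\int Q\phi_{Ji}$ is a polynomial in $i$ of the same degree as $Q$. Thus $(c_i)$ annihilates every polynomial sequence of degree less than $r$. The integrals of $Q$ over the cells $((i-1)/N,i/N]$ form such a sequence, so $w_{jk}$ is orthogonal to $Q$.

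**The estimate (4).** Let $g=f^{(d)}$. Average the inequality
$$\|\Delta_vg\|_{L^p}\le\|\Delta_ug\|_{L^p}+\|\Delta_{v-u}g\|_{L^p}$$
over $u\in[v/3,2v/3]$ and apply Hölder's inequality. Since $p\ge2$, this gives $\|\Delta_vg\|\le C|v|^\beta$ for $v>0$, and by symmetry for $v<0$.

If $d\ge1$, Taylor's formula gives
$$T_h(x)\le h^{d-1}\int_{-h}^h|\Delta_vg(x)|\,dv,$$
and (4) follows from Minkowski's inequality.

If $d=0$, use Kolmogorov's chaining argument. The binary expansion of $|x'-x|/h$ joins $x$ to $x'$ with at most one step of each length $h_l=2^{-l}h$, $l\ge1$. By continuity,
$$T_h(x)\le\sum_{l\ge1}\Big(\sum_{|m|\le2^l}\big|\Delta_{h_l}f(x+mh_l)\big|^2\Big)^{1/2}.$$
Hence $\|T_h\|\le C\sum_{l\ge1}2^{l/2}h_l^\alpha\le Ch^\alpha$, because $\alpha>1/2$. ∎
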